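\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newcommand{\E}{\mathbf{E}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\pf}{\noindent{\it Proof.} }
\newcommand{\epf}{\hfill$\square$\medskip}

\title{\bf Randomized Optimal Consensus over Directed Graphs:\\ Exact Connectivity Thresholds and\\ the Optimal Decision Probability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the algorithm of Shi and Johansson in which each of $n$ agents randomly either averages with its neighbors or projects onto its own convex set. They proved almost sure optimal consensus when the directed graph is jointly strongly connected, with probability at least $q$, over intervals of a fixed length $B$. For $n\geq3$ we determine how far this condition can be relaxed. For arbitrary interval lengths $B_m$ and probabilities $q_m$, we give a necessary and sufficient condition for some schedule of averaging probabilities to guarantee convergence. If $q_m/B_m$ is nonincreasing, the condition is $\sum_m(q_m/B_m)^{n-1}=\infty$, so the intervals may grow like $k^{1/n}$ with time $k$. For a constant averaging probability we give a second exact criterion, which allows logarithmic growth with an explicit critical constant. Neither criterion requires balance or reciprocity of the graphs, or regularity of the sets. For linearly regular sets, both come with matching upper and lower rate bounds. In particular, the best averaging probability is of order $1/B$, and the best worst-case convergence time is of order $B^n/q^{n-1}$. Deterministic projected consensus with the same weights can need time exponential in $B$.
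\end{abstract}

\section{Introduction}

Many cooperative tasks require a network of agents to agree on a decision that is acceptable to each of them. When the acceptable decisions of agent $i$ form a convex set $X_i$, a natural method combines neighbor averaging with local projections. Its success depends on how information travels through the network. This is most delicate when the links are one-way and unreliable.

For averaging alone, joint connectivity over intervals of bounded length gives consensus, whereas on directed graphs connectivity over unbounded intervals does not \cite{bt,mor}. Slowly growing intervals were treated in \cite{lorenz}, and logarithmically growing ones in \cite{ops}. Polynomial growth is possible on balanced graphs, even with noise \cite{chen}. In continuous time, Martin and Girard \cite{mg} allowed unbounded imbalance across cuts, under a series condition with exponent $\lfloor n/2\rfloor$. Shi, Anderson and Johansson \cite{saj} studied agents that average with a time-varying probability and otherwise stay put. Their unbounded intervals concern bidirectional or acyclic graphs.

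Less is known when projections are present. The projected consensus algorithm of Nedi\'c, Ozdaglar and Parrilo \cite{nop} was extended to unbalanced graphs in \cite{linren} and to paracontractions in \cite{fm}, in both cases with bounded connectivity intervals. Proskurnikov, Calafiore and Cao \cite{pcc} allow unbounded intervals when influence across each cut is reciprocated. Nedi\'c and Liu \cite{nl} obtained geometric rates for row-stochastic weights under set regularity. For subgradient methods, Aghajan and Touri \cite{at} allow dependent random weights that are doubly stochastic in conditional expectation.

Our starting point is the randomized algorithm of Shi and Johansson \cite{sj}, where an agent averages with probability $p$ and projects otherwise. Their main result, Theorem 4.1 of \cite{sj}, gives almost sure optimal consensus if every $B$ consecutive graphs are jointly strongly connected with probability at least $q$, and the connectivity events are independent. They left open the convergence rate and the best choice of $p$.

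We extend that theorem to exact criteria and answer both questions in the worst-case sense, up to constant factors.
\begin{itemize}
\item Theorem \ref{thm1} allows arbitrary lengths $B_m$ and probabilities $q_m$. It characterizes when some schedule $p_k$ succeeds on all such graph processes. When the criterion fails, a single graph process defeats every schedule with probability one.
\item Theorem \ref{thm2} concerns the unmodified algorithm, with constant $p$ and connectivity windows of length $b(k)$. Convergence is guaranteed exactly when $\sum_k\rho(p,b(k))=\infty$, where
\begin{equation}\label{rho}
\rho(p,B)=(1-p)\,\frac pB\Big[\Big(p+\frac1B\Big)\lambda^B\Big]^{n-2},\qquad \lambda=1-(1-\eta)p,
\end{equation}
and $\eta$ is the lower bound on the weights. For sets with linear regularity constant $\kappa$, the worst-case rate per step is of order $\rho/\kappa^2$, uniformly in $p$, $B$ and $\kappa$.
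\end{itemize}
We know of no earlier exact threshold, or matching pair of rate bounds, of this kind for projection algorithms on unbalanced directed graphs.

Several ingredients come from earlier work. The quadratic Lyapunov function weighted by an absolute probability sequence is that of \cite{tn,nl}. We apply it to the matrices obtained by averaging out the agents' decisions. Linear regularity is the standard notion of \cite{bb}. The idea of erasing information during long one-way periods goes back to the counterexamples of \cite{bt,mor}. The main new steps are Lemma \ref{route}, which bounds infeasibility by dissipation without a loss in the length of the interval, and a lower bound that holds for all schedules at once.

Section 2 collects the tools, and Section 3 describes the model. Sections 4 and 5 treat scheduled and constant decision probabilities. Section 6 works out examples and the optimal probability, and Section 7 concludes.

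\section{Preliminaries}

Time intervals consist of nonnegative integers, and $\log$ is the natural logarithm.

\subsection{Directed Graphs and Stochastic Matrices}
All digraphs have node set $\V=\{1,\dots,n\}$. The arc $(j,i)$ leads from $j$ to $i$. In a strongly connected digraph, every nonempty proper subset of $\V$ has an outgoing arc.

For row-stochastic matrices $W(0),W(1),\dots$, put $\Phi(t,s)=W(t-1)\cdots W(s)$, with $\Phi(s,s)$ the identity. There always exist probability vectors $\pi(k)$ with
\begin{equation}\label{pi}
\pi(k)^T=\pi(k+1)^TW(k),\qquad k\geq0 .
\end{equation}
Indeed, take limits of the first rows of $\Phi(t,k)$ along a diagonal subsequence $t\to\infty$. Such a sequence is called an absolute probability sequence.

The coefficient $\delta(W)=\frac12\max_{i,j}\sum_l|W_{il}-W_{jl}|$ of a stochastic matrix is at most one and is submultiplicative. If all entries of some column are at least $\alpha$, then $\delta(W)\leq1-\alpha$. See \cite{seneta}.

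\subsection{Convex Analysis}
For a nonempty closed convex set $X\subseteq\R^d$, let $P_X$ be the Euclidean projection and let $|x|_X=|x-P_X(x)|$. The map $P_X$ is nonexpansive, and
\begin{equation}\label{proj}
|P_X(x)-z|^2\leq|x-z|^2-|x|_X^2,\qquad z\in X .
\end{equation}
If $y=\sum_ja_jx_j$ is a convex combination, then for every $z$,
\begin{equation}\label{var}
\sum_ja_j|x_j-z|^2=|y-z|^2+\sum_ja_j|x_j-y|^2 .
\end{equation}

\subsection{Dependent Trials}
\begin{lem}\label{trials}
Let $Y_1,Y_2,\ldots\in[0,1]$ be adapted to a filtration $(\mathcal H_g)$, with $\E[Y_g|\mathcal H_{g-1}]\geq y_g$ for constants $y_g\geq0$. For $0<a\leq1$ and every $G$,
$$
\E\exp\Big(-a\sum_{g\leq G}Y_g\Big)\leq\exp\Big(-\frac a2\sum_{g\leq G}y_g\Big).
$$
In particular, $\sum_gy_g=\infty$ implies $\sum_gY_g=\infty$ almost surely (a.s.).
\end{lem}
\pf Since $e^{-x}\leq1-x/2$ on $[0,1]$, we have $\E[e^{-aY_g}|\mathcal H_{g-1}]\leq e^{-ay_g/2}$. Condition successively, and then let $G\to\infty$. \epf

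\section{Problem Formulation}

\subsection{Multi-agent Model}
There are $n\geq3$ agents. Agent $i$ knows the set $X_i\subseteq\R^d$ of minimizers of its cost $f_i$.

\medskip
\noindent{\bf A1} {\it (Solution Sets)} Each $X_i$ is closed and convex, and $X_0=\bigcap_{i=1}^nX_i$ is nonempty.
\medskip

Thus $X_0$ is the set of minimizers of $\sum_if_i$. An {\it instance} consists of a dimension $d$, sets satisfying A1, and initial states $x_i(0)\in\R^d$.

\subsubsection{Communication Graph}
At time $k$ the agents communicate over a random digraph $\G_k$. The neighbor set $\N_i(k)$ consists of $i$ and all $j$ for which $(j,i)$ is an arc. The graph process includes the weight matrices $A(k)=(a_{ij}(k))$.

\medskip
\noindent{\bf A2} {\it (Weights)} $A(k)$ is row-stochastic. For a constant $\eta\in(0,1/2]$, we have $a_{ij}(k)\geq\eta$ if $j\in\N_i(k)$, and $a_{ij}(k)=0$ otherwise.
\medskip

Write $\G(I)$ for the union of the graphs $\G_k$, $k\in I$.

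\begin{defn}
(i) Let $0=k_0<k_1<\cdots$ be deterministic, and let $q_m\in(0,1]$. Call $I_m=[k_m,k_{m+1})$ a block, and put $B_m=k_{m+1}-k_m$. Let $\chi_m$ be the indicator that $\G(I_m)$ is strongly connected. The process is $(B_m,q_m)$-block connected if
$$
\Pb(\chi_m=1\,|\,\chi_0,\dots,\chi_{m-1})\geq q_m,\qquad m\geq0 .
$$
(ii) Let $b(0)\leq b(1)\leq\cdots$ be positive integers, and let $q\in(0,1]$. The process is $(b,q)$-window connected if
$$
\Pb\big(\G([k,k+b(k)))\mbox{ is strongly connected}\,\big|\,A(0),\dots,A(k-1)\big)\geq q,\qquad k\geq0 .
$$
\end{defn}

\begin{remark}
The hypothesis of Theorem 4.1 of \cite{sj} implies (i) with $B_m=B$ and $q_m=q$. Here we read its independence assumption as independence of the connectivity events of disjoint blocks, as spelled out in \cite{saj}.
\end{remark}

\subsubsection{Randomized Algorithm}
A {\it schedule} is a deterministic sequence $p_k\in(0,1)$. With $e_i(k)=\sum_ja_{ij}(k)x_j(k)$, the update is
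\begin{equation}\label{alg}
x_i(k+1)=\begin{cases}e_i(k),&\xi_i(k)=1,\\ P_{X_i}(x_i(k)),&\xi_i(k)=0.\end{cases}
\end{equation}

\noindent{\bf A3} {\it (Decisions)} The $\xi_i(k)$ are independent Bernoulli variables with means $p_k$, and are independent of the graph process.
\medskip

We assume A1--A3 throughout. The algorithm of \cite{sj} is the case $p_k\equiv p$. We measure the error by
$$
r(k)=\min_{z\in X_0}\max_{i\in\V}|x_i(k)-z| .
$$
Let $z_k$ attain this minimum, and let $\mathbb B$ be the closed ball with center $z_0$ and radius $r(0)$.

\begin{defn}
(i) Optimal consensus is reached if all $x_i(k)$ converge to one point of $X_0$.

(ii) An instance is $\kappa$-regular, where $\kappa\geq1$, if $|y|_{X_0}\leq\kappa\max_{l\in\V}|y|_{X_l}$ for all $y\in\mathbb B$.
\end{defn}

Part (i) implies optimal consensus in the sense of \cite{sj}, which does not ask for a limit. Regularity is used only for rates.

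The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on $n$ and $\eta$, unless a further dependence is stated.

\subsection{Basic Properties}

\begin{lem}\label{mono}
On every sample path, $r(k)$ is nonincreasing and all states lie in $\mathbb B$. Optimal consensus is reached if and only if $r(k)\to0$. In that case the limit $x^*$ satisfies $r(k)\leq\max_i|x_i(k)-x^*|\leq2r(k)$.
\end{lem}
\pf A ball centered in $X_0$ is preserved by convex combinations and, by (\ref{proj}), by each $P_{X_i}$. Hence $|x_i(t)-z_k|\leq r(k)$ for all $t\geq k$, which gives the first claim. If $r(k)\to0$, the sequences $x_i(t)$ are therefore Cauchy with a common limit $x^*$, and $|x^*-z_k|\leq r(k)$. So $x^*\in X_0$ and the upper bound holds. The lower bound and the converse follow from the definition of $r$. \epf

In the rest of this subsection the matrices $A(k)$ are deterministic. Define
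$$
W(k)=(1-p_k)\,\mathrm{Id}+p_kA(k),\qquad \lambda_k=1-(1-\eta)p_k .
$$
Then $W_{ii}(k)\geq\lambda_k$, and
\begin{equation}\label{lam}
\eta\leq\eta^{p_k}\leq\lambda_k\leq e^{-p_k/2},\qquad p_k/2\leq1-\lambda_k\leq p_k .
\end{equation}
Choose $\pi(k)$ as in (\ref{pi}), and put $y(k)=\sum_i\pi_i(k)x_i(k)\in\mathbb B$. For $l=0,1,\dots,n$, let
\begin{equation}\label{V}
V_l(k)=\E\min_{z\in X_l}\sum_i\pi_i(k)|x_i(k)-z|^2
=\E\Big[\sum_i\pi_i(k)|x_i(k)-y(k)|^2+|y(k)|_{X_l}^2\Big].
\end{equation}
By (\ref{var}), the minimum is attained at $P_{X_l}(y(k))$. Finally, define
$$
\sigma_i(k)^2=\sum_ja_{ij}(k)|x_j(k)-e_i(k)|^2,\qquad
D_i(k)=\E\big[p_k\sigma_i(k)^2+(1-p_k)|x_i(k)|_{X_i}^2\big],
$$
and the {\it dissipation} $\Delta(k)=\sum_i\pi_i(k+1)D_i(k)$. By A2,
\begin{equation}\label{nb}
|x_j(k)-e_i(k)|\leq\sigma_i(k)/\sqrt\eta,\qquad j\in\N_i(k).
\end{equation}

\begin{lem}\label{energy}
For all $k$ and $l$,
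$$
V_0(k+1)\leq V_0(k)-\Delta(k),\qquad \sqrt{V_l(k+1)}\leq\sqrt{V_l(k)}+\sqrt{10\Delta(k)/\eta}.
$$
\end{lem}
\pf Let $\mathcal F_k$ be generated by the decisions before time $k$. For an $\mathcal F_k$-measurable $z\in X_0$, (\ref{proj}) and (\ref{var}) give
\begin{equation}\label{one}
\E\big[|x_i(k+1)-z|^2\,\big|\,\mathcal F_k\big]\leq\sum_jW_{ij}(k)|x_j(k)-z|^2-p_k\sigma_i(k)^2-(1-p_k)|x_i(k)|_{X_i}^2 .
\end{equation}
Take $z=P_{X_0}(y(k))$, multiply by $\pi_i(k+1)$, sum over $i$, and take expectations. This proves the first inequality.

By (\ref{nb}), $\E|x_i(k+1)-x_i(k)|^2\leq D_i(k)/\eta$ and $\sum_jW_{ij}(k)\E|x_i(k)-x_j(k)|^2\leq4D_i(k)/\eta$. Therefore
$$
\sum_{i,j}\pi_i(k+1)W_{ij}(k)\,\E|x_i(k+1)-x_j(k)|^2\leq10\Delta(k)/\eta .
$$
The weights $\pi_i(k+1)W_{ij}(k)$ have marginals $\pi(k+1)$ and $\pi(k)$. The second inequality follows by applying Minkowski's inequality, with these weights and with $z=P_{X_l}(y(k))$, to $x_i(k+1)-z=(x_j(k)-z)+(x_i(k+1)-x_j(k))$. \epf

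\section{Scheduled Decision Probability}

Fix sequences $(B_m)$ and $(q_m)$, and put $\mu_m=q_m/B_m$. A {\it grouping} $\T$ is a finite or infinite list $T_1,T_2,\dots$ of sets of block indices, each with $n-1$ elements, such that $\max T_g<\min T_{g+1}$. Indices may be skipped. Define
$$
\Lambda_\T(M)=\sum_{g:\,\max T_g<M}\ \prod_{m\in T_g}\mu_m,\qquad \Lambda(M)=\max_\T\Lambda_\T(M),
$$
and denote the limits as $M\to\infty$ by $\Lambda_\T(\infty)$ and $\Lambda(\infty)$.

The {\it span} of $T_g$ is the smallest time interval containing its blocks. For $\theta\in(0,1)$, a schedule is {\it $\theta$-matched} to $\T$ if the following hold:
\begin{itemize}
\item $p_k\leq1-\theta$ for all $k$;
\item $p_k\geq\theta/B_m$ whenever $k\in I_m$ and $m\in\bigcup_gT_g$;
\item the sum of $p_k$ over each span is at most $1/\theta$.
\end{itemize}
Every grouping has a $(1/n)$-matched schedule: take $p_k=1/(2B_m)$ on the blocks $I_m$ that it uses, and $p_k=2^{-k-2}$ elsewhere.

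\begin{thm}\label{thm1}
(i) Let the graph process be $(B_m,q_m)$-block connected, and let the schedule be $\theta$-matched to $\T$. If $\Lambda_\T(\infty)=\infty$, then (\ref{alg}) reaches optimal consensus a.s.\ on every instance. On every $\kappa$-regular instance,
$$
\E\,r(k_M)^2\leq C\,r(0)^2\exp\big(-c\,\Lambda_\T(M)/\kappa^2\big),\qquad M\geq0,
$$
where $c$ and $C$ depend only on $n,\eta,\theta$.

(ii) There are a $(B_m,q_m)$-block connected process with independent blocks and, for each $\kappa\geq2$, a $\kappa$-regular instance in $\R^2$ with $X_0=\{0\}$ and $r(0)=1$, such that for every schedule
$$
\E\log r(k_M)\geq-C\,\Lambda(M)/\kappa^2,\qquad M\geq0 .
$$

(iii) A schedule giving a.s.\ optimal consensus for all $(B_m,q_m)$-block connected processes and all instances exists if and only if $\Lambda(\infty)=\infty$. If $\Lambda(\infty)<\infty$, then in (ii) every schedule has $\lim_k\max_i|x_i(k)|_{X_0}>0$ a.s.
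\end{thm}

\begin{remark}
If $B_m$ and $q_m$ are constant, then every constant $p\in(0,1)$ is matched, for some $\theta$, to the grouping into consecutive indices. Thus (i) contains Theorem 4.1 of \cite{sj}. Its proof also works for $n=2$. By Jensen's inequality, (ii) gives $\E\,r(k_M)^2\geq\exp(-2C\Lambda(M)/\kappa^2)$, which matches (i) for the best grouping.
\end{remark}

We prove the upper and lower bounds in turn, each first for a deterministic graph sequence.

\subsection{Convergence Analysis}

Let the matrices $A(k)$ be deterministic, and let $s<t$. A {\it route} from $(l,s)$ to $(j,t)$ is a sequence of nodes $\gamma=(\gamma_s,\dots,\gamma_t)$ such that
$$
\gamma_s=\gamma_{s+1}=l,\qquad\gamma_t=j,\qquad\gamma_k\in\N_{\gamma_{k+1}}(k)\quad(s\leq k<t),
$$
and $\gamma_k\neq\gamma_{k+1}$ for at most $n-1$ times $k$. These times are its {\it moves}. Put $\omega_k(\gamma)=\eta p_k$ at a move and $\omega_k(\gamma)=\lambda_k$ otherwise, so that
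\begin{equation}\label{minor}
\omega_k(\gamma)\leq W_{\gamma_{k+1}\gamma_k}(k).
\end{equation}
The weight of the route is $\omega(\gamma)=\prod_{k=s}^{t-1}\omega_k(\gamma)$. Define
$$
w_l(s,t)=\min_{s\leq k<t}(1-p_k)\ \cdot\ \min_{j\in\V}\sum_{\gamma:\,(l,s)\to(j,t)}\omega(\gamma).
$$

\begin{lem}\label{route}
For every $l\in\V$ and $s<t$, we have $w_l(s,t)V_l(t)\leq C\sum_{k=s}^{t-1}\Delta(k)$.
\end{lem}
\pf Put $z=P_{X_l}(x_l(s))$, $\beta=\min_{s\leq k<t}(1-p_k)$ and $u_k=1+\sum_{h=s}^kp_h$.

\medskip\noindent{\it Step 1.} We bound the displacement along one route. Fix a node $i$ and times $a<a'$. A projection by $i$ does not increase its distance to the point $P_{X_i}(x_i(a))\in X_i$. By (\ref{nb}), an averaging step at time $k$ increases this distance by at most $\sigma_i(k)/\sqrt\eta$. Hence
\begin{equation}\label{stay}
|x_i(a')-x_i(a)|\leq2|x_i(a)|_{X_i}+\frac1{\sqrt\eta}\sum_{k=a}^{a'-1}\xi_i(k)\sigma_i(k).
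\end{equation}

Let $\gamma$ be a route from $(l,s)$ to $(j,t)$, let $J$ be its set of moves, and write $i_k=\gamma_{k+1}$. The points of $J$ cut $[s,t)$ into at most $n$ intervals $[a,a')$, on each of which $i_k$ is constant. Apply (\ref{stay}) on each of them. At $k\in J$, (\ref{nb}) gives $|x_{i_k}(k)-x_{\gamma_k}(k)|\leq2\sigma_{i_k}(k)/\sqrt\eta$. Adding these bounds and $|x_l(s)-z|=|x_l(s)|_{X_l}$ yields
\begin{equation}\label{chain}
|x_j(t)-z|\leq3\sum_{k\in J\cup\{s\}}|x_{i_k}(k)|_{X_{i_k}}+\frac2{\sqrt\eta}\sum_{k\in J}\sigma_{i_k}(k)+\frac1{\sqrt\eta}\sum_{k=s}^{t-1}\xi_{i_k}(k)\sigma_{i_k}(k).
\end{equation}

\noindent{\it Step 2.} We take second moments. The first two sums in (\ref{chain}) have at most $n$ terms each, and
$$
\E|x_i(k)|_{X_i}^2\leq D_i(k)/\beta,\qquad\E\,\sigma_i(k)^2\leq D_i(k)/p_k .
$$
In the last sum, write $\xi_{i_k}(k)=(\xi_{i_k}(k)-p_k)+p_k$. Since $\sigma_{i_k}(k)$ is $\mathcal F_k$-measurable, the centered part is a sum of martingale differences. Its second moment is at most $\sum_kD_{i_k}(k)$. For the other part, $\sum_kp_k/u_k^2\leq\sum_k(1/u_{k-1}-1/u_k)\leq1$, so the Cauchy--Schwarz inequality gives
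$$
\E\Big(\sum_kp_k\sigma_{i_k}(k)\Big)^2\leq\sum_ku_k^2D_{i_k}(k).
$$
With $f_k(\gamma)=u_k^2+\mathbf 1_{\{k\in J\}}/p_k$, we conclude that
\begin{equation}\label{moment}
\E|x_j(t)-z|^2\leq\frac C\beta\sum_{k=s}^{t-1}f_k(\gamma)D_{\gamma_{k+1}}(k).
\end{equation}

\noindent{\it Step 3.} We sum over all routes from $(l,s)$ that end at time $t$. We claim that for every $k\in[s,t)$ and $i\in\V$,
\begin{equation}\label{load}
\sum_{\gamma:\,\gamma_{k+1}=i}\pi_{\gamma_t}(t)\,\omega(\gamma)f_k(\gamma)\leq C\pi_i(k+1).
\end{equation}
Split $\gamma$ into its head $(\gamma_s,\dots,\gamma_k)$ and its tail $(\gamma_{k+1},\dots,\gamma_t)$. The step between them contributes $\omega_k(\gamma)f_k(\gamma)\leq2u_k^2$. By (\ref{minor}), the sum over tails, including the factor $\pi_{\gamma_t}(t)$, is at most
$$
\sum_j\pi_j(t)\Phi(t,k+1)_{ji}=\pi_i(k+1).
$$
A head starts at $l$ and has at most $n-1$ moves. A move at time $h$ has at most $n$ possible targets and has weight $\eta p_h\leq\lambda_hp_h$. The sum over heads is therefore at most
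$$
\Big(\prod_{h=s}^{k-1}\lambda_h\Big)\sum_{\nu=0}^{n-1}(nu_k)^\nu\leq Cu_k^{n-1}e^{-u_k/2},
$$
by (\ref{lam}) and $\sum_{h=s}^{k-1}p_h\geq u_k-2$. Since $u^{n+1}e^{-u/2}$ is bounded on $[1,\infty)$, (\ref{load}) follows.

Now multiply (\ref{moment}) by $\beta\pi_j(t)\omega(\gamma)$, and sum over $j$ and $\gamma$. By (\ref{load}),
$$
w_l(s,t)\sum_j\pi_j(t)\E|x_j(t)-z|^2\leq C\sum_{k=s}^{t-1}\Delta(k).
$$
As $z\in X_l$, the sum on the left is at least $V_l(t)$. \epf

We say that $[s,t)$ {\it has strength} $\alpha\in(0,1]$ if, for each $l\in\V$, there are times $s\leq s_l<t_l\leq t$ with
$$
w_l(s_l,t_l)\geq\alpha,\qquad(t-t_l)\,\alpha\leq1 .
$$

\begin{prop}\label{upper}
Let the matrices $A(k)$ be deterministic. Let $[s_g,t_g)$, $g=1,2,\dots$, be disjoint intervals in increasing order, with strengths $\alpha_g$. If $\sum_g\alpha_g=\infty$, optimal consensus is reached a.s. On a $\kappa$-regular instance, for every $K$,
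$$
\E\,r(K)^2\leq C\,r(0)^2\exp\Big(-\frac c{\kappa^2}\sum_{g:\,t_g\leq K}\alpha_g\Big).
$$
\end{prop}
\pf {\it Step 1.} Suppose $[s,t)$ has strength $\alpha$. Lemma \ref{energy} and the Cauchy--Schwarz inequality give $V_l(t)\leq2V_l(t_l)+C(t-t_l)\sum_{k=s}^{t-1}\Delta(k)$. Multiply by $\alpha$, and use Lemma \ref{route} and the first inequality of Lemma \ref{energy}. This gives
\begin{equation}\label{drop}
\alpha\sum_{l=1}^nV_l(t)\leq C\big(V_0(s)-V_0(t)\big).
\end{equation}
By (\ref{minor}), all entries in column $l$ of $\Phi(t_l,s_l)$ are at least $\alpha$. Hence
\begin{equation}\label{mix}
\delta(\Phi(t,s))\leq e^{-\alpha}.
\end{equation}

\noindent{\it Step 2.} For arbitrary $s\leq t$, take $z=P_{X_0}(y(s))$. Nonexpansiveness gives $z\in\mathbb B$, so $|x_j(s)-z|^2\leq4r(0)^2$. Iterating (\ref{one}),
$$
\E|x_i(t)-z|^2\leq\sum_j\Phi(t,s)_{ij}\,\E|x_j(s)-z|^2 .
$$
The vector $\pi(s)$ is a convex combination of the rows of $\Phi(t,s)$. Its total variation distance from each row is thus at most $\delta(\Phi(t,s))$. Since $r(t)^2\leq\sum_i|x_i(t)-z|^2$, we obtain
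\begin{equation}\label{all}
\E\,r(t)^2\leq nV_0(s)+4n\,r(0)^2\,\delta(\Phi(t,s)).
\end{equation}

\noindent{\it Step 3.} Suppose $\sum_g\alpha_g=\infty$. Summing (\ref{drop}) over the intervals shows that $\liminf_g\sum_{l=1}^nV_l(t_g)=0$. For $\varepsilon>0$, the continuous function $\sum_{l=1}^n|y|_{X_l}^2$ is positive on the compact set $\{y\in\mathbb B:|y|_{X_0}^2\geq\varepsilon\}$. So there is $C_\varepsilon\geq1$, depending on the instance, with
$$
|y|_{X_0}^2\leq\varepsilon+C_\varepsilon\sum_{l=1}^n|y|_{X_l}^2,\qquad y\in\mathbb B .
$$
By (\ref{V}), $V_0\leq\varepsilon+C_\varepsilon\sum_{l=1}^nV_l$. As $V_0$ is nonincreasing and $\varepsilon$ is arbitrary, $V_0(k)\to0$. In (\ref{all}), let $t\to\infty$, using (\ref{mix}), and then let $s\to\infty$. This gives $\E\,r(t)^2\to0$. By Lemma \ref{mono}, $r(t)\to0$ a.s., and optimal consensus is reached.

\medskip\noindent{\it Step 4.} On a $\kappa$-regular instance, $V_0\leq\kappa^2\sum_{l=1}^nV_l$. Then (\ref{drop}) gives $(1+c\alpha_g/\kappa^2)V_0(t_g)\leq V_0(s_g)$. With a smaller $c$, this implies
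$$
V_0(t_g)\leq e^{-c\alpha_g/\kappa^2}V_0(s_g).
$$
Let $R=\sum_{t_g\leq K}\alpha_g$. We may assume $R>0$. Let $s$ be the first $t_g$ at which the accumulated strength reaches $R/2$. Since $V_0(0)\leq r(0)^2$, we have $V_0(s)\leq r(0)^2e^{-cR/(2\kappa^2)}$. The intervals inside $[s,K)$ have total strength at least $R/2-1$, so $\delta(\Phi(K,s))\leq e^{1-R/2}$. Insert both bounds in (\ref{all}) with $t=K$. \epf

\noindent{\it Proof of Theorem \ref{thm1}(i).} Constants may now depend on $\theta$. For $g\geq2$, let $[s_g,t_g)$ be the span of $T_g$ extended by one step to the left. Intervals whose indices have the same parity are disjoint.

Suppose $\chi_m=1$ for all $m\in T_g$, and fix $l\in\V$. Start with $U=\{l\}$. In each of the $n-1$ blocks of $T_g$, in order, choose an arc leaving $U$ and add its endpoint to $U$. At the end $U=\V$. Tracing back the chosen arcs gives, for every $j$, a route from $(l,s_g)$ to $(j,t_g)$. It moves at most once in each of these blocks and at no other time.

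A move in $I_m$ has weight at least $\eta\theta/B_m$. By (\ref{lam}), the other factors have product at least $\eta^{1+1/\theta}$. Hence $[s_g,t_g)$ has strength
$$
\alpha_g=\theta\,\eta^{1+1/\theta}\prod_{m\in T_g}\frac{\eta\theta}{B_m}.
$$

Put $Y_g=\alpha_g\prod_{m\in T_g}\chi_m$. Successive conditioning gives
$$
\E[Y_g\,|\,\chi_m,\ m<\min T_g]\geq c\prod_{m\in T_g}\mu_m .
$$
By A3, Proposition \ref{upper} applies conditionally on the whole graph process, to the intervals of either parity that have $Y_g>0$. If $\Lambda_\T(\infty)=\infty$, Lemma \ref{trials} shows that $\sum Y_g=\infty$ a.s.\ along one parity. This proves convergence.

For the rate, fix $M$. Among the $g\geq2$, one parity contributes at least $(\Lambda_\T(M)-1)/2$ to $\Lambda_\T(M)$. Apply the bound of Proposition \ref{upper} to that parity, with $K=k_M$ and $c\leq1$. Then average over the graph process, using Lemma \ref{trials} with $a=c/\kappa^2$. \epf

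\subsection{Lower Bound}

For a set $\Theta$ of times, define a graph sequence as follows. At $k\in\Theta$ the graph is the ring $1\to2\to\cdots\to n\to1$. At $k\notin\Theta$ it is the star with arcs $(n,i)$, $i<n$. A node with an incoming arc gives it weight $1-\eta$ and keeps weight $\eta$ for itself.

Given $\kappa\geq2$, choose $\varphi\in(0,\pi/3]$ with $\sin(\varphi/2)=1/\kappa$. Consider the instance
\begin{equation}\label{inst}
X_1=\R\,(\cos\varphi,\sin\varphi),\qquad X_2=\dots=X_n=\R\,(1,0),\qquad x_i(0)=(1,0).
\end{equation}
Here $X_0=\{0\}$ and $r(0)=1$. Every line through the origin makes an angle of at least $\varphi/2$ with $X_1$ or with $X_2$. So the instance is $\kappa$-regular.

For a list of times $\tau=(\tau_1<\dots<\tau_{n-1})$, put
$$
\psi(\tau)=\prod_{i=1}^{n-1}(1-\lambda_{\tau_i})\prod_{\tau_1<h<\tau_{n-1},\ h\notin\tau}\lambda_h,
\qquad\Psi_\Theta(K)=\sum_{\tau\subseteq\Theta\cap[0,K)}\psi(\tau).
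$$

\begin{prop}\label{lower}
For this graph sequence, the instance (\ref{inst}) and any schedule,
$$
\E\log r(K)\geq-C\kappa^{-2}\,\bar\beta\,\Psi_\Theta(K),\qquad\mbox{where }\bar\beta=\sup_k(1-p_k).
$$
\end{prop}
\pf {\it Step 1.} All states stay in the nonnegative quadrant and in the unit disk. Let $v_i(k)$ be the first coordinate of $x_i(k)$. A projection by a node $i\geq2$ leaves $v_i$ unchanged. A projection by node $1$ multiplies $v_1$ by at least $\cos^2\varphi$, and has no effect if node $1$ also projected at the previous step. In particular $0<v_i(k)\leq1$. Put
$$
\zeta=-\log\cos^2\varphi\leq\tan^2\varphi\leq16/\kappa^2,\qquad H_i(k)=-\E\log v_i(k),\qquad p_{-1}=1 .
$$
The function $-\log$ is convex, and $\xi_i(k)$ is independent of the states at time $k$. Therefore
\begin{equation}\label{H}
H_i(k+1)\leq\sum_jW_{ij}(k)H_j(k)+\zeta(1-p_k)p_{k-1}\mathbf 1_{\{i=1\}} .
\end{equation}
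Since $H_i(0)=0$ and $r(K)\geq v_n(K)$, iteration gives
\begin{equation}\label{duh}
-\E\log r(K)\leq\zeta\bar\beta\sum_{k<K}p_{k-1}\Phi(K,k+1)_{n1}.
\end{equation}

\noindent{\it Step 2.} Expand $\Phi(K,k+1)_{n1}$ as a sum over paths from node $1$ at time $k+1$ to node $n$ at time $K$. Until its first visit to $n$, such a path follows $1\to2\to\cdots\to n$, moving at times $\tau_1<\dots<\tau_{n-1}$ in $\Theta$. A move at time $h$ has weight $1-\lambda_h$, and waiting at a node $i<n$ has weight $\lambda_h$. The continuations after the first visit to $n$ have total weight at most one. Thus
$$
\Phi(K,k+1)_{n1}\leq\sum_{\tau\subseteq\Theta\cap(k,K)}\psi(\tau)\prod_{k<h<\tau_1}\lambda_h .
$$
For fixed $\tau_1$, (\ref{lam}) and telescoping give
$$
\sum_{k=0}^{\tau_1-1}p_{k-1}\prod_{k<h<\tau_1}\lambda_h\leq1+\frac2\eta\sum_{k=1}^{\tau_1-1}(1-\lambda_{k-1})\prod_{k\leq h<\tau_1}\lambda_h\leq1+\frac2\eta .
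$$
Substituting in (\ref{duh}) proves the claim. \epf

\noindent{\it Proof of Theorem \ref{thm1}(ii).} Choose $\Theta$ independently in each block. With probability $q_m$, let $\Theta\cap I_m$ be one uniformly chosen time, and otherwise let it be empty. The resulting process is $(B_m,q_m)$-block connected and does not depend on the schedule. By Proposition \ref{lower}, it suffices to prove
\begin{equation}\label{count}
\E\,\Psi_\Theta(k_M)\leq(n-1)\Lambda(M).
\end{equation}

Let $m(k)$ be the index of the block containing $k$. The left side of (\ref{count}) is the sum of $\psi(\tau)\prod_i\mu_{m(\tau_i)}$ over all lists $\tau\subseteq[0,k_M)$ whose times lie in distinct blocks. Let $Z\subseteq[0,k_M)$ be an auxiliary random set containing each $h$ independently with probability $1-\lambda_h$. Then $\psi(\tau)$ is the probability that $\tau_1,\dots,\tau_{n-1}$ are consecutive elements of $Z$. So it is enough to bound, for each fixed $Z$, the sum of $\prod_i\mu_{m(\tau_i)}$ over lists of consecutive elements of $Z$ lying in distinct blocks.

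Let $m_1<m_2<\cdots$ index the blocks that meet $Z$. Such a list occupies the blocks $m_\nu,\dots,m_{\nu+n-2}$ for some $\nu$. It is determined by $\nu$, because $n-1\geq2$ forces $\tau_1$ to be the last element of $Z$ in $I_{m_\nu}$. The sets $\{m_\nu,\dots,m_{\nu+n-2}\}$, with $\nu$ in one residue class modulo $n-1$, form a grouping. Each class therefore contributes at most $\Lambda(M)$, which proves (\ref{count}). \epf

\noindent{\it Proof of Theorem \ref{thm1}(iii).} Suppose $\Lambda(\infty)=\infty$. Given $M_0$, take a finite grouping with $\Lambda_\T(\infty)\geq M_0+1$. Delete the groups containing an index below $M_0$. There are at most $M_0$ of them, and each contributes at most one. What remains contributes at least one and uses only indices $m\geq M_0$. Concatenating such groupings gives $\T$ with $\Lambda_\T(\infty)=\infty$. Apply (i) with a matched schedule.

If $\Lambda(\infty)<\infty$, then in (ii) the variables $-\log r(k_M)$ are nonnegative and nondecreasing, with bounded expectations. Their limit is finite a.s.\ by monotone convergence. Finally, $r(k)=\max_i|x_i(k)|_{X_0}$ because $X_0=\{0\}$. \epf

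\section{Constant Decision Probability}

We now take $p_k\equiv p$, so that $\lambda_k\equiv\lambda$. With $\rho$ from (\ref{rho}), put $S(K)=\sum_{k<K}\rho(p,b(k))$.

\begin{thm}\label{thm2}
(i) Let the graph process be $(b,q)$-window connected. If $S(\infty)=\infty$, then (\ref{alg}) reaches optimal consensus a.s.\ on every instance. On every $\kappa$-regular instance,
$$
\E\,r(K)^2\leq C\,r(0)^2\exp\big(-c\,S(K)/\kappa^2\big),\qquad K\geq0,
$$
where $c$ and $C$ depend only on $n,\eta,q$.

(ii) There is a deterministic $(b,1)$-window connected graph sequence such that, for every $p$ and $\kappa\geq2$, the instance (\ref{inst}) satisfies
$$
\E\log r(K)\geq-C\,(1+S(K))/\kappa^2,\qquad K\geq0 .
$$

(iii) Optimal consensus is reached a.s.\ for all $(b,q)$-window connected processes and all instances if and only if $S(\infty)=\infty$. Otherwise it fails a.s.\ in (ii).
\end{thm}

Both bounds use the following estimate, which is uniform in $p$:
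\begin{equation}\label{edge}
\sum_{B\geq1}\Big(B+\frac1p\Big)\rho(p,B)
=(1-p)\sum_{B\geq1}\Big(p+\frac1B\Big)^{n-1}\lambda^{(n-2)B}
\leq2^{n-2}\sum_{B\geq1}\Big(p^2\lambda^B+\frac1{B^2}\Big)\leq C .
\end{equation}
Here we used $n\geq3$ and $1-\lambda\geq p/2$.

\subsection{Convergence Analysis}
In this subsection constants may depend on $q$.

\begin{lem}\label{stage}
For each $B$ there are a positive integer $L\leq n^2(B+1/p)$ and a number $\alpha\in(0,1]$, with $\alpha\geq cL\rho(p,B)$, for which the following holds. If the process is $(b,q)$-window connected and $b\equiv B$ on $[s,s+L)$, then, conditionally on $A(0),\dots,A(s-1)$, this interval has strength $\alpha$ with probability at least $c$.
\end{lem}
\pf {\it Case 1: $pB\geq1$.} Put $\ell=(n-1)B+1$ and $L=n\ell\leq n^2B$. Assign to node $l$ the piece $[a,a+\ell)$, where $a=s+(l-1)\ell$. Let $\tau$ be the first time after $a$ at which an arc leaves $l$. Given the graphs before $a$, we have $\tau\leq a+B$ with probability at least $q$.

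The time $\tau$ is a stopping time. On the event $\tau\leq a+B$, and given the graphs up to $\tau$, the $n-2$ successive windows of length $B$ starting at $\tau+1$ are all strongly connected with probability at least $q^{n-2}$. These events are determined within the piece. They therefore hold for all $l$ with conditional probability at least $q^{n(n-1)}$.

Suppose they hold. For node $l$, put $s_l=\tau-1$ and $t_l=\tau+1+(n-2)B\leq a+\ell$. Starting from $U=\{l\}$, add one node at time $\tau$ and one in each of the $n-2$ windows. This gives a route from $(l,s_l)$ to every $(j,t_l)$, so
$$
w_l(s_l,t_l)\geq(1-p)(\eta p)^{n-1}\lambda^{(n-2)B+2}\geq\alpha:=n^{-2}\eta^{n+1}(1-p)p^{n-1}\lambda^{(n-2)B}.
$$
Moreover $L\alpha\leq pB\lambda^B\leq pBe^{-pB/2}\leq1$. Thus the interval has strength $\alpha$. Since $p+1/B\leq2p$, we have $\alpha\geq cL\rho(p,B)$.

\medskip\noindent{\it Case 2: $pB<1$.} Put $N=\lceil1/(pB)\rceil$, so that $1\leq pBN\leq2$, and $L=1+(n-1)NB\leq2n/p$. Split $[s+1,s+L)$ into $n-1$ segments, each made of $N$ windows of length $B$. Given the graphs before a segment, its number of strongly connected windows has mean at least $qN$ and is at most $N$. So this number is at least $qN/2$ with probability at least $q/2$. With conditional probability at least $(q/2)^{n-1}$, this happens in every segment.

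On that event, fix $l$ and start with $U=\{l\}$. In each segment, an arc leaves $U$ at $qN/2$ or more distinct times. Some fixed arc leaving $U$ therefore appears at least $qN/(2n^2)$ times. Add its endpoint to $U$, and pass to the next segment.

Every $j$ is then reached from $l$ through $\nu\leq n-1$ chosen arcs, which belong to distinct segments in increasing order. Each arc may be used at any of its times in its segment. The resulting routes from $(l,s)$ to $(j,s+L)$ have total weight at least
$$
\lambda^L\Big(\frac{\eta pqN}{2n^2}\Big)^\nu\geq\eta^{2n}\Big(\frac{\eta q}{2n^2B}\Big)^{n-1}.
$$
Let $\alpha$ be the right side multiplied by $1-p$. The interval has strength $\alpha$, with $s_l=s$ and $t_l=s+L$. Finally, $L\rho(p,B)\leq2^{n-1}n(1-p)B^{-(n-1)}\leq C\alpha$. \epf

\noindent{\it Proof of Theorem \ref{thm2}(i).} Each level set $\{k:b(k)=B\}$ is an interval. Cut it, from the left, into stages of the length $L$ given by Lemma \ref{stage}, and discard any incomplete last stage. For every $K$ and every level, fewer than $L$ of its times in $[0,K)$ lie outside the stages contained in $[0,K)$. By (\ref{edge}), the sum of $L\rho(p,B)$ over the stages contained in $[0,K)$ is at least $S(K)-C$.

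Number the stages in time order. Let $Y_g$ be the corresponding $\alpha$ if stage $g$ has that strength, and zero otherwise. It is determined by the graphs in the stage. By Lemma \ref{stage}, its conditional mean given the earlier graphs is at least $cL\rho(p,B)$. Apply Proposition \ref{upper} conditionally on the graph process, and then Lemma \ref{trials}. This proves both assertions. \epf

\subsection{Lower Bound}

\noindent{\it Proof of Theorem \ref{thm2}(ii) and (iii).} Define $k_0=0$, $B_m=b(k_m)$ and $k_{m+1}=k_m+B_m$. Use the ring and star sequence with $\Theta=\{k_{m+1}-1:m\geq0\}$. For $k\in I_m$, the window $[k,k+b(k))$ contains $k_{m+1}-1$. So the sequence is $(b,1)$-window connected.

By (\ref{lam}), $\psi(\tau)\leq\eta^{-(n-2)}p^{n-1}\lambda^{\tau_{n-1}-\tau_1}$. Fix $\tau_1=k_{m+1}-1$. From then on, the elements of $\Theta$ are at least $B_m$ apart. Summing over $\tau_{n-1},\dots,\tau_2$ in turn gives
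\begin{equation}\label{geo}
\Psi_\Theta(K)\leq C\sum_{m:\,k_{m+1}\leq K}p\Big(\frac{p\lambda^{B_m}}{1-\lambda^{B_m}}\Big)^{n-2}.
\end{equation}
Since $\lambda^{-B}\geq1+pB/2$, we have $p/(1-\lambda^B)\leq p+2/B$. Hence
$$
(1-p)\Psi_\Theta(K)\leq C\sum_{m:\,k_{m+1}\leq K}B_m\,\rho(p,B_m).
$$

If $m\geq1$ and $B_m=B_{m-1}$, then $b\equiv B_m$ on $I_{m-1}$, and the $m$th term equals $\sum_{k\in I_{m-1}}\rho(p,b(k))$. These terms add up to at most $S(K)$. The remaining terms have pairwise different $B_m$, so they add up to at most $C$ by (\ref{edge}). Proposition \ref{lower} now gives (ii).

Part (iii) follows from (i), (ii) and monotone convergence, as in Theorem \ref{thm1}(iii). \epf

\section{Examples and the Optimal Probability}

In the monotone case, the criterion of Theorem \ref{thm1} is an ordinary series.

\begin{cor}
If $q_m/B_m$ is nonincreasing, then $\Lambda(\infty)=\infty$ if and only if $\sum_m(q_m/B_m)^{n-1}=\infty$. In that case every schedule matched to the grouping into consecutive indices succeeds. One such schedule is $p_k=1/(2B_m)$ for $k\in I_m$.
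\end{cor}
\pf The arithmetic--geometric mean inequality gives $(n-1)\Lambda(M)\leq\sum_{m<M}\mu_m^{n-1}$. For the consecutive grouping, monotonicity gives $(n-1)\prod_{m\in T_g}\mu_m\geq\sum_{m\in T_{g+1}}\mu_m^{n-1}$. Sum over $g$ and apply Theorem \ref{thm1}(i). \epf

We obtain three sharp thresholds.
\begin{itemize}
\item Let $B_m\equiv B$ and $q_m=(m+1)^{-a}$, with $a\geq0$. Every constant $p$ succeeds if $a\leq1/(n-1)$. For larger $a$, no schedule guarantees convergence.
\item Let $q_m\equiv q$ and $B_m=\lceil(m+1)^a\rceil$. A successful schedule exists if and only if $a\leq1/(n-1)$. At the critical value, the block containing time $k$ has length of order $k^{1/n}$, and $p_k=(k+2)^{-1/n}$ is a matched schedule.
\item Let $p$ be constant and $b(k)=\lceil a\log(k+2)\rceil$, with $a>0$. Then $\rho(p,b(k))$ is of order $k^{-a(n-2)\log(1/\lambda)}/\log k$. By Theorem \ref{thm2}, convergence is guaranteed if and only if
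$$
a\leq\frac1{(n-2)\log(1/\lambda)} .
$$
\end{itemize}

We turn to the choice of $p$ when $b\equiv B$. Let $K_\varepsilon(p)$ be the least $K$ such that $\E\,r(K)^2\leq\varepsilon\,r(0)^2$ for all $(b,q)$-window connected processes and all $\kappa$-regular instances.

\begin{cor}
There are positive constants $c,C,\varepsilon_0$, depending only on $n,\eta,q$, such that for $\kappa\geq2$, $0<\varepsilon\leq\varepsilon_0$, and all $p$ and $B$,
$$
c\,\frac{\kappa^2\log(1/\varepsilon)}{\rho(p,B)}\leq K_\varepsilon(p)\leq C\,\frac{\kappa^2\log(1/\varepsilon)}{\rho(p,B)} .
$$
The minimum over $p$ is of order $\kappa^2B^n\log(1/\varepsilon)$. As $B\to\infty$, a choice $p=p(B)$ attains this order if and only if $pB$ stays bounded away from $0$ and $\infty$.
\end{cor}
\pf The two bounds follow from Theorem \ref{thm2} with $S(K)=K\rho(p,B)$, using $\log\E\,r(K)^2\geq2\E\log r(K)$ for the lower one. With $x=pB$,
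$$
B^n\rho(p,B)=(1-p)\,x\,\big[(1+x)\lambda^B\big]^{n-2},\qquad\eta^x\leq\lambda^B\leq e^{-x/2}.
$$
This expression is bounded, and tends to zero as $x\to0$ or $x\to\infty$. It is bounded away from zero when $p\leq1/2$ and $x$ lies in a compact subset of $(0,\infty)$, in particular for $p=1/(2B)$. \epf

Varying $p$ in time does not improve the order $B^n$ in the block model. For constant $B_m=B$ and $q_m=q$, we have $\Lambda(M)=\lfloor M/(n-1)\rfloor(q/B)^{n-1}$. By Theorem \ref{thm1}, the best worst-case time over all schedules is then of order
$$
\kappa^2\,\frac{B^n}{q^{\,n-1}}\,\log\frac1\varepsilon
$$
for $\kappa\geq2$ and small $\varepsilon$, with constants depending only on $n$ and $\eta$. The constant schedule $p=1/(2B)$ attains it.

Finally, consider the deterministic iteration $x_i(k+1)=P_{X_i}(e_i(k))$ of \cite{nop}. It was faster on average in the fixed-graph experiment of \cite{sj}. Run it on the instance (\ref{inst}), with a ring every $B$ steps and stars in between. Then (\ref{H}) holds with $W(k)=A(k)$ and last term $\zeta\mathbf 1_{\{i=1\}}$. Step 2 of Proposition \ref{lower} and the bound (\ref{geo}) apply with $p=1$ and $\lambda=\eta$. They give
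$$
\log r(K)\geq-C\kappa^{-2}\,\frac KB\,\eta^{(n-2)B}.
$$
So the deterministic iteration needs time exponential in $B$, while the tuned randomized one needs polynomial time. The gain comes from averaging rarely, which lets an agent retain information until it can be passed on. This comparison is for given weights, and does not show that randomness itself is necessary.

\section{Conclusions}
We determined how much directed connectivity randomized projection and averaging requires, in terms of the lengths and reliabilities of the connectivity intervals. A constant decision probability tolerates logarithmic growth of the intervals, up to an explicit constant. A decreasing one tolerates growth of order $k^{1/n}$, and no schedule tolerates a higher power. For linearly regular sets, the same estimates give the order of the worst-case rate and of the optimal probability.

We have not optimized the dependence of the constants on $n$ and $\eta$, or on $q$ in Theorem \ref{thm2}. The lower bounds concern a common schedule fixed in advance, so they do not cover agent-dependent probabilities or decisions that react to the observed graph. The separate theorem of \cite{sj} for bidirectional graphs is not addressed here.

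\end{document}
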